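# Rules of Thumb and Negative Drift: A Short Proof of the Lettau–Uhlig Theorem

Claude

*Autonomous unpublished manuscript*

*Lettau and Uhlig characterized the vectors of distinct strengths to which learning about rules of thumb can converge, with positive probability from some starting condition, in a finite discounted decision problem with positive transition probabilities. This paper gives a short, self-contained proof of their theorem. It rests on one estimate for sums along a Markov chain with negative drift, and uses no stochastic approximation theorem, differential equation, or martingale. It covers all decreasing, nonsummable gains with $\gamma_t\log t\to0$, which include all the gains they allow. (JEL C61, C63, D83)*

An agent who ranks rules of thumb by their past performance faces a circular problem. The ranking determines what the agent does, and what the agent does determines the ranking. Martin Lettau and Harald Uhlig (1999, Theorem 1) showed that the strict rankings which can survive are the self-confirming ones. To find them, one fixes a ranking, solves a linear system for the implied strengths of the rules, and checks that these strengths select the same rules again.

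The statement is elementary, but the original proof is not. It freezes the ranking and obtains convergence from a general theorem of Michel Métivier and Pierre Priouret (1984), after checking that theorem's hypotheses and the stability of an associated differential equation. It then returns to the actual learning process by shifting sample paths in one direction and by a product-space argument in the other.

This paper keeps the idea of freezing the ranking and replaces the rest. Convergence for a frozen ranking follows because a strength which is too high, or too low, is pushed back by a sum with negative drift. Both directions of the theorem then follow from one restarting argument. The only fact about Markov chains that we quote is that the powers of a positive stochastic matrix converge.

We know of no other published proof of the theorem itself, but its convergence step has a large literature. With the ranking frozen, the algorithm is the temporal-difference method of Richard S. Sutton (1988) with aggregated states. For square-summable gains, its convergence is known from Satinder P. Singh et al. (1995) and from John N. Tsitsiklis and Benjamin Van Roy (1997), who rely on the theory in Albert Benveniste et al. (1990). Among recent treatments, Shangtong Zhang (2025) combines blocking with an almost-supermartingale theorem, for gains of order $t^{-a}$ with $2/3<a<1$. Xinyu Liu et al. (2026) reach $1/2<a\le1$ with a Lyapunov function corrected by a solution of Poisson's equation. Caio Kalil Lauand and Sean Meyn (2024) treat $0<a<1$ within the general theory. There are elementary arguments by Matthew T. Regehr and Alex Ayoub (2021) for tabular $Q$-learning and by Siddharth Chandak (2026) for contractions. In those settings the errors are martingale differences, which aggregation generally destroys. These papers cover other or more general algorithms, and some give rates. Our proof is short because it uses the special form of the update, which is eventually a convex combination.

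The ingredients are classical. Shrinking a maximum-norm bound one coordinate at a time is the method of Tsitsiklis (1994) and Tommi Jaakkola et al. (1994). Looking back to the last crossing of a level follows Cyrus Derman and Jerome Sacks (1959), and the inequality to which we apply it is a form of the queueing recursion of D. V. Lindley (1952). The exponential moment bound is in the manner of Herman Chernoff (1952). The condition $\gamma_t\log t\to0$ is familiar in stochastic approximation (see Michel Benaïm, 1999). The contribution is the way these pieces are combined.

Section I explains the idea in an example. Sections II and III state the model and the theorem, and Section IV discusses its boundaries. The complete proof is in the Appendix.

## I. A Stylized Example

There are two states, low and high, drawn independently with equal probabilities. There is one action and one rule. Utility $u_t$ is $-1$ in the low state and $+1$ in the high state. With discount factor $\beta$ and gains $\gamma_t$, the strength of the rule follows

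$$
\theta_{t+1}=\theta_t+\gamma_{t+1}\big[u_t-(1-\beta)\theta_t\big]. \tag{1}
$$

Why should it converge to zero? Fix a level $\eta>0$. While the strength exceeds $\eta$, its increments are at most $\gamma_{t+1}[u_t-(1-\beta)\eta]$. The terms in brackets are the steps of a random walk with negative drift. Such a walk eventually falls, so the strength cannot stay above $\eta$. Moreover, the largest rise of the walk after date $m$ is $O(\log m)$ almost surely. Since the gains decrease, an excursion above $\eta$ beginning at date $m$ has height $O(\gamma_m\log m)$, which tends to zero. The same holds below $-\eta$.

The general proof makes this precise, with two changes. The steps of the walk depend on a Markov chain, and the level is placed just above $\beta$ times the largest long-run error of any strength.

## II. Decision-Making and Learning

The set of states $S$ and the set of actions are finite. Action $a$ in state $s$ yields utility $u(s,a)$ and leads to state $s'$ with probability $\pi_{s,a}(s')>0$. The discount factor satisfies $0<\beta<1$.

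There are $K$ rules. Rule $i$ is applicable on a nonempty subset of $S$, where it prescribes the action $r_i(s)$. Some rule is applicable in every state. At date $t$, rule $i$ has strength $\theta_{t,i}$; a rule together with its strength is also called a classifier. The *winner* in a state is the strongest applicable rule, with ties broken by arbitrary randomization.

At date $t$ the agent follows the winner $i$ in state $s_t$, and $s_{t+1}$ is drawn. Let $l$ be the winner in $s_{t+1}$ according to the date-$t$ strengths. Then

$$
\theta_{t+1,i}=\theta_{t,i}+\gamma_{t+1}\big[u(s_t,r_i(s_t))+\beta\theta_{t,l}-\theta_{t,i}\big], \tag{2}
$$

and all other strengths are unchanged. We call this the *learning process*. The gains are deterministic and satisfy

$$
\gamma_t\ge\gamma_{t+1}>0,\qquad \sum_t\gamma_t=\infty,\qquad \gamma_t\log t\to0. \tag{3}
$$

In place of the last condition, Lettau and Uhlig assume $\sum_t\gamma_t^p<\infty$ for some $p\ge2$. Their assumption implies ours, because $t\gamma_t^p\le\sum_j\gamma_j^p$ gives $\gamma_t=O(t^{-1/p})$.

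## III. Asymptotic Behavior

A *starting condition* consists of a date, a state, and a strength vector. A vector $\theta\in\mathbb R^K$ with distinct entries is an *asymptotic attractor* if, from some starting condition, the learning process satisfies $\theta_t\to\theta$ with positive probability.¹

Fix a vector $\theta$ with distinct entries. Let $k(s)$ be the winner in state $s$ according to $\theta$, and put

$$
h(s)=r_{k(s)}(s),\qquad P(s,s')=\pi_{s,h(s)}(s').
$$

We use the following standard fact. A finite stochastic matrix $P$ with positive entries has a unique invariant distribution $\mu$, all entries of $\mu$ are positive, and $P^t(s,s')\to\mu(s')$ for all $s,s'$.

Call a rule *active* if it equals $k(s)$ for some $s$. For active $i$ and $l$, define $\nu_i=\sum_{s:k(s)=i}\mu(s)>0$ and

$$
u_i=\frac1{\nu_i}\sum_{s:k(s)=i}\mu(s)\,u(s,h(s)),\qquad
B_{il}=\frac1{\nu_i}\sum_{s:k(s)=i}\ \sum_{s':k(s')=l}\mu(s)P(s,s').
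$$

The matrix $B$ is stochastic and $\beta<1$, so the system

$$
z_i=u_i+\beta\sum_{l\text{ active}}B_{il}z_l\qquad(i\text{ active}) \tag{4}
$$

has a unique solution $z$. The vector $\theta$ is a *candidate asymptotic attractor* if $\theta_i=z_i$ for every active $i$.

This is Lettau and Uhlig's definition by their equation (17) and their consistency condition. Equation (4) is their (17). The consistency condition says that the winners used to build (4) are the winners according to $\theta$, and we have imposed this from the outset. Section IV, subsection A, comments on the strengths of inactive rules.

**THEOREM 1:** *In the model of Section II, with gains satisfying (3), a vector with distinct entries is an asymptotic attractor if and only if it is a candidate asymptotic attractor.*

The proof, given in the Appendix, compares the learning process with the *frozen process* associated with $\theta$. In the frozen process, rule $k(s)$ is treated as the winner in state $s$ whatever the current strengths are, both in choosing the action and in choosing $l$ in (2). Its states therefore form a Markov chain with transition matrix $P$. We show that its active strengths converge almost surely to $z$. Near $\theta$ the two processes obey the same law of motion, so one can converge to $\theta$ exactly when the other can.

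¹ As in the original proof, the starting condition may be chosen freely. Lettau and Uhlig also include the previous state and the indices of the previous and current rules. These can affect only the first move. This makes no difference below, since the proof restarts the process at a later date, at strengths with a unique winner in every state.

## IV. Illustrations and Extensions

### A. Inactive Rules

Step 7 of Lettau and Uhlig's algorithm assigns to each inactive rule a strength below all the active strengths. This is a convenient way to satisfy the consistency condition, and Theorem 1 covers every vector with distinct entries that the algorithm successfully returns. It cannot be a further requirement on candidates, however, if all attractors are to be candidates.

To see this, take the states and utilities of Section I. Let rule 1 apply only in the low state, and rules 2 and 3 only in the high state. When rule 2 beats rule 3, equation (4) gives $z_1=-1$ and $z_2=1$. By Theorem 1, $(-1,1,0)$ is an attractor, although the inactive rule 3 is stronger than the active rule 1.

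### B. Slowly Decreasing Gains

Condition (3) admits gains such as $\gamma_t=1/\log^2(t+2)$, for which no sum $\sum_t\gamma_t^p$ is finite. A standard argument about long runs shows that its last part cannot be relaxed.

**PROPOSITION 1:** *Suppose the gains are positive and nonincreasing, but $\gamma_t\log t\not\to0$. In the example of Section I, zero is a candidate asymptotic attractor, and there is no asymptotic attractor.*

The proof of Theorem 1 does not use this proposition.

## V. Conclusion

Lettau and Uhlig's characterization of limits with distinct strengths follows from one drift estimate, the discount factor, and the Markov property. The argument also identifies $\gamma_t\log t\to0$ as the exact condition on decreasing, nonsummable gains under which the characterization holds for every problem of Section II. Like the original theorem, it says nothing about limits with tied strengths.

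## APPENDIX

**PROOF OF THEOREM 1:**

Fix $\theta$ with distinct entries, and let $k(\cdot)$, $P$, $\mu$, and $z$ be as in Section III. Write $y^+=\max(y,0)$. The *mean* of a function $g:S\times S\to\mathbb R$ is $\bar g=\sum_{s,s'}\mu(s)P(s,s')g(s,s')$.

*Claim 1: Let $(s_t)_{t\ge t_0}$ be a Markov chain with transition matrix $P$. Let $\bar g<0$, and put $g_t=g(s_t,s_{t+1})$. On almost every path of the chain, every real sequence $(y_t)$ with*

$$
y_{t+1}\le y_t^++\gamma_{t+1}g_t\qquad\text{for all large }t \tag{A1}
$$

*satisfies $\limsup_t y_t\le0$.*

**PROOF OF CLAIM 1:**

Choose $\varepsilon>0$ with $\bar g+\varepsilon<0$, and let $G_{m,n}=\sum_{t=m}^{n-1}(g_t+\varepsilon)$. Since $P^t(s,\cdot)\to\mu$, there is an $N$ such that $E[G_{m,m+N}\mid s_m=s]<0$ for every $s$. Each of the finitely many functions

$$
\lambda\mapsto E\big[e^{\lambda G_{m,m+N}}\mid s_m=s\big]
$$

is independent of $m$, equals one at zero, and has a negative derivative there. So for some $\lambda>0$ they are all at most some $\rho<1$. Applying the Markov property to successive blocks of $N$ steps gives

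$$
E\,e^{\lambda G_{m,n}}\le C\rho^{\lfloor (n-m)/N\rfloor},
$$

where $C=\exp(\lambda N\max|g+\varepsilon|)$ accounts for the leftover steps. Hence

$$
Z=\sum_{m>t_0}\ \sum_{n\ge m}m^{-2}e^{\lambda G_{m,n}}
$$

has finite expectation. Fix a path on which $Z<\infty$. No term exceeds the sum, so

$$
G_{m,n}\le b_m:=\lambda^{-1}\log(m^2Z)\qquad\text{for all }n\ge m>t_0 .
$$

The gains are nonincreasing, so summation by parts gives, for $n>m>t_0$,

$$
\sum_{t=m}^{n-1}\gamma_{t+1}(g_t+\varepsilon)
=\gamma_nG_{m,n}+\sum_{j=m+1}^{n-1}(\gamma_j-\gamma_{j+1})G_{m,j}
\le\gamma_{m+1}b_m . \tag{A2}
$$

By (3), $\gamma_{m+1}b_m\to0$. Since $\sum_t\gamma_t=\infty$, (A2) also gives $\sum_t\gamma_{t+1}g_t=-\infty$.

Now let $(y_t)$ satisfy (A1). If $y_t$ were positive for all large $t$, summing (A1) would give $y_t\to-\infty$, a contradiction. So $y_t\le0$ infinitely often. For large $n$, let $m$ be the last date before $n$ with $y_m\le0$. Then $m\to\infty$ as $n\to\infty$. Summing (A1) from $m$ and using (A2),

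$$
y_n\le\sum_{t=m}^{n-1}\gamma_{t+1}g_t\le\gamma_{m+1}b_m\to0 .
$$

This proves the claim.

*Claim 2: From any starting condition, the frozen process satisfies $\theta_{t,i}\to z_i$ almost surely for every active $i$.*

**PROOF OF CLAIM 2:**

Once $\gamma_{t+1}\le1$, the update (2) is a convex combination of $\theta_{t,i}$ and $u(s_t,h(s_t))+\beta\theta_{t,l}$. It therefore preserves every cube $[-M,M]^K$ with $M\ge\max|u|/(1-\beta)$, so the strengths are bounded. For active $i$ put $x_{t,i}=\theta_{t,i}-z_i$, and let

$$
L=\limsup_t\ \max_{i\text{ active}}|x_{t,i}|<\infty,\qquad
d(s,s')=u(s,h(s))+\beta z_{k(s')}-z_{k(s)} .
$$

Fix an active rule $i$, a sign $\sigma=\pm1$, and a rational $\eta>0$, and define

$$
g(s,s')=\mathbf 1\{k(s)=i\}\,\big(\sigma d(s,s')-\eta\big).
$$

By (4), $\bar g=\sigma\nu_i\big(u_i+\beta\sum_lB_{il}z_l-z_i\big)-\eta\nu_i=-\eta\nu_i<0$. There are countably many such functions $g$, so we may fix a path on which the conclusion of Claim 1 holds for all of them.

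Put $y_t=\sigma x_{t,i}-\beta L-2\eta$ and $\alpha_t=\gamma_{t+1}\mathbf 1\{k(s_t)=i\}$. The frozen update reads

$$
y_{t+1}=(1-\alpha_t)y_t+\alpha_t\big[\sigma d(s_t,s_{t+1})+\sigma\beta x_{t,k(s_{t+1})}-\beta L-2\eta\big].
$$

For large $t$ we have $0\le\alpha_t\le1$ and $\beta|x_{t,k(s_{t+1})}|\le\beta L+\eta$. Hence

$$
y_{t+1}\le y_t^++\gamma_{t+1}g(s_t,s_{t+1}).
$$

Claim 1 applies to every such sequence on the chosen path, so the dependence of $L$ on the path is harmless. It gives $\limsup_t\sigma x_{t,i}\le\beta L+2\eta$. Maximizing over $i$ and $\sigma$ and letting $\eta\to0$ yields $L\le\beta L$. Thus $L=0$, which proves the claim.

To finish, say that a process *can converge to* $\theta$ if it does so with positive probability from some starting condition. The frozen process never changes the inactive strengths, and it may be started at $\theta$. By Claim 2, it can therefore converge to $\theta$ if and only if $\theta_i=z_i$ for all active $i$, that is, if and only if $\theta$ is a candidate. It remains to show that the frozen process can converge to $\theta$ if and only if the learning process can.

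Let $D$ be the set of strength vectors for which, in every state $s$, rule $k(s)$ is strictly stronger than every other applicable rule. This set is open and contains $\theta$. Whenever the current strengths lie in $D$, the two processes choose the same action, draw the next state from the same distribution, and make the same update. From a common starting condition they therefore have the same law up to and including the first exit from $D$. In particular, they give the same probability to the event

$$
F=\{\text{the strengths always lie in }D\text{ and converge to }\theta\}.
$$

Suppose either process can converge to $\theta$. A path converging to $\theta$ lies in $D$ from some date on. So there is a fixed date $m$ such that, with positive probability, the strengths lie in $D$ from $m$ on and converge to $\theta$. There are finitely many histories up to date $m$, and conditional on one of them this probability is still positive. Take the date, state, and strengths at the end of that history as a new starting condition. From there, $F$ has positive probability for this process, and hence also for the other. So the other process can converge to $\theta$ as well. ∎

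**PROOF OF PROPOSITION 1:**

Here (4) reads $z=\beta z$, so zero is a candidate. By assumption, there are $c>0$ and infinitely many $n$ with $\gamma_n\ge c/\log n$. For such $n$, take as many disjoint blocks of $\lceil\log n\rceil$ consecutive dates as fit in $[n/2,n)$. On each block, $\sum\gamma_{t+1}\ge c$.

Fix any starting condition. For large $n$ the blocks are independent, their number is of order $n/\log n$, and each consists entirely of high states with probability at least $\tfrac12n^{-\log2}$. Since $\log2<1$, the probability that some block is entirely high tends to one. Almost surely, then, there are arbitrarily late blocks of high states. The same holds for low states.

On such a path, suppose $\theta_t\to\theta\le0$. Then eventually $(1-\beta)\theta_t\le1/2$, so by (1) the strength rises by at least $c/2$ over every late block of high states. This contradicts convergence. Blocks of low states rule out a limit $\theta\ge0$ in the same way. ∎
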